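\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathsf T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\title{Posterior Sampling with Uncertain Blur:\\ A Phase Criterion for Stopping the Covariance Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An uncertainty-aware likelihood (UAL) turns uncertainty in a blur kernel into a measurement covariance that depends on the candidate image. A sampler can recompute this covariance without differentiating it. Shangguan and Goyal found this shortcut harmless in one deblurring experiment and costly in another.
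We determine when it is valid for continuous-time Langevin sampling in the limit of large images and small noise.
The blur is a circular convolution, affine in a fixed number of parameters and observed on a passband where the mean and true transfer functions do not vanish. The prior needs only bounded per-pixel moments and a score with a dimension-free Lipschitz constant.
We prove that the sampler asymptotically preserves the known-kernel posterior, in Wasserstein distance per pixel, if and only if the true and mean kernels have the same Fourier phase on the passband. Their magnitudes may differ by any fixed factors.
Any phase difference leaves an explicit positive long-run error. Phase differences beyond a right angle force an error on the scale of the signal at those frequencies, however concentrated the prior is.
For an isotropic Gaussian prior, equal phases, and magnitudes within 25\%, we also prove a convergence bound at every noise level with no passband condition.
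\end{abstract}

\section{Introduction}

When a blur kernel is uncertain, integrating over its coefficients gives a measurement likelihood whose covariance $S(x)$ depends on the image $x$. \citet{sg} use this Gaussian likelihood, which they call UAL, in the data updates of diffusion posterior samplers. Its score has one term from the predicted mean and two from the derivative of $S(x)$. The simplest implementation recomputes $S(x)$ at each candidate and keeps only the first term. We call the result the \emph{stopped} sampler.

Their controls give conflicting evidence about this choice. In Gaussian deblurring with PnP-DM, the stopped sampler reaches 27.506 dB and full UAL reaches 27.475 dB. In motion deblurring with Fast Diffusion EM, the corresponding values are 23.80 and 29.10 dB. Their analysis does not cover this comparison: the divergence bounds concern the likelihood rather than the sampler, and the risk calculation holds the covariance fixed.

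We ask for which blurs the covariance derivative can be dropped. The omitted terms are not small, since one of them carries the same factor of inverse noise variance as the retained term. The stopped drift is also not a gradient in general, so there is no explicit target density to examine.

The answer depends on the ratio $b_\star$ of the true transfer function to the mean transfer function. We study Langevin diffusion for an affine family of circular convolutions, as the image grows and the noise vanishes at any relative rate. Both transfer functions are nonzero on the observed passband. The prior has a Lipschitz score and bounded moments, and it need not be log-concave or shift-invariant (Assumption~\ref{as:main}). In this setting,
\[
 \text{the stopped sampler preserves the known-kernel posterior}
 \quad\Longleftrightarrow\quad b_\star>0\ \text{ on the passband},
\]
where the error is measured in Wasserstein distance per pixel (Theorem~\ref{th:iff}).

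Both directions are quantitative. If $b_\star>0$ and the prior is Gaussian with bounded circulant covariance, the limiting error decays exponentially in time, although the UAL energy is nonconvex (Theorem~\ref{th:pos}). Otherwise, for every admissible prior, the long-run error has a positive lower bound determined by $\int|b_\star|(1-\cos\arg b_\star)$. A second lower bound applies where $\re b_\star<0$ and depends on the prior only through the signal's power spectrum (Theorem~\ref{th:neg}). For an isotropic Gaussian prior and real $b_\star\in[3/4,5/4]$, we also bound the bias at every noise level (Theorem~\ref{th:fixed}).

Changing the width of a symmetric kernel keeps $b_\star$ real, while changing a motion path generally does not. The criterion therefore agrees with the two reported controls, subject to the qualifications in Section~\ref{sec:ex}.

\section{Background and Related Work}

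\paragraph{Marginalization and reweighting.}
Gaussian uncertainty in a linear operator leads to signal-dependent covariances in partially known blur models \citep{gal} and in regression \citep{wiesel,beck}. Recomputing weights without differentiating them is the quasi-score construction of \citet{wed}, and \citet{kumar} iterate such weights for sampling-location errors. The quasi-score has mean zero at the true signal for every kernel family. That property therefore cannot separate the two cases of our criterion.

\paragraph{Approximate drifts in posterior sampling.}
PnP-DM and DAPS have data steps that run Langevin dynamics with a Gaussian prior centered at the current estimate \citep{wu,zhang}. Fast Diffusion EM uses guidance instead \citep{laroche}. The closest general sampling guarantee is that of \citet{renaud}, who bound the change in a Langevin invariant law by a norm of the change in drift. Here the change in drift scales with the inverse noise level, even when our sampling error tends to zero. \citet{porteous}, \citet{burns}, and \citet{meng} study guidance errors for known operators, and the last separates the terms caused by a state-dependent covariance. We know of no earlier convergence theorem or error lower bound for the stopped UAL sampler.

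\paragraph{Unmatched adjoints and stiff constraints.}
The stopped drift evaluates a residual with a fitted kernel and backprojects it with the mean kernel. For a fixed unmatched pair, stability requires a spectrum in the right half-plane \citep{zeng,elfving}. Positive-real conditions play the same role in recursive identification \citep{ljung}. Our right-angle bound is an analogue for an adaptively fitted kernel, and Theorem~\ref{th:iff} shows that the half-plane condition is insufficient for sampling. Diffusions forced onto a manifold by a large drift are treated by \citet{katz}, \citet{sharma}, and \citet{hartmann}. Those results fix the dimension and require an attracting constraint. Our dimension grows, and we make no attraction assumption.

\section{Method}

\subsection{Forward model and stopped sampler}

Let $x_\star\sim p_0$ be an image with $n$ pixels, and fix the true coefficients $a_\star\in\R^r$. The measurement is
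\begin{equation}
 y=A(a_\star)x_\star+e,\qquad A(a)=A_0+L(a),\qquad L(a)=\sum_{j=1}^r a_jL_j,
 \label{eq:model}
\end{equation}
with independent noise $e\sim\N(0,\sigma^2I)$. Write $A_\star=A(a_\star)$. UAL models the coefficients as $\N(0,I_r)$, which gives the likelihood $\N(y;A_0x,S(x))$ with
\[
 U(x)=[L_1x,\dots,L_rx],\qquad S(x)=\sigma^2I+U(x)U(x)^\T .
\]
Define the weighted residual, fitted coefficients, and standardized residual by
\begin{equation}
 w=S^{-1}(y-A_0x),\qquad \hat a=U^\T w,\qquad
 \xi=\sigma w=\frac{y-A(\hat a)x}{\sigma}.
 \label{eq:w}
\end{equation}
The last equality follows from $y-A_0x=Sw=\sigma^2w+U\hat a$.

The full likelihood score is $A_0^\T w+L(\hat a)^\T w-\sum_jL_j^\T S^{-1}L_jx$. With prior score $s=\nabla\log p_0$, the stopped sampler is
\begin{equation}
 dX_t=\bigl[A_0^\T w(X_t)+s(X_t)\bigr]dt+\sqrt2\,dB_t ,
 \label{eq:sde}
\end{equation}
where the Brownian motion $B$ is independent of $(x_\star,y,X_0)$. We compare it with the known-kernel posterior $\pi_\star(x\mid y)\propto p_0(x)\N(y;A_\star x,\sigma^2I)$ through
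\[
 \eps_n(t)^2=\frac1n\E\,W_2^2\bigl(\operatorname{Law}(X_t\mid y),\pi_\star(\cdot\mid y)\bigr),
 \qquad
 \bar\eps_n(T)^2=\frac1T\int_0^T\eps_n(t)^2dt .
\]

\paragraph{Convolution operators.}
Images lie on a periodic square grid of fixed dimension, and $x_\omega$ denotes a unitary Fourier coefficient. The passband $\Omega$ is a fixed nonempty symmetric subset of the frequency torus. It is the closure of its interior, its boundary has measure zero, and it may be the whole torus.

A \emph{symbol} is a continuous function $f$ on $\Omega$ with $f(-\omega)=\overline{f(\omega)}$. Let $[f]$ be the real circulant matrix with transfer function $f$ on $\Omega$ and zero elsewhere, and put $P=[1]$. We write $\int f$ for the integral over $\Omega$ under the uniform probability measure on the torus. Thus $n^{-1}\tr[f]\to\int f=\int\re f$.

\begin{assumption}[Large images and small noise]
\label{as:main}
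Let $n\to\infty$ and $\sigma=\sigma_n\to0$, with $r$ and $a_\star$ fixed.
\begin{enumerate}
\item[(i)] Measurements lie in the range of $P$, and $A_0=[k_0]$, $L_j=[l_j]$. Here $k_0,l_1,\dots,l_r$ are the transfer functions of fixed, finitely supported, linearly independent real kernels.
\item[(ii)] With $k_a=k_0+\sum_ja_jl_j$, neither $k_0$ nor $k_{a_\star}$ has a zero in $\Omega$.
\item[(iii)] The prior is a positive $C^2$ density whose score is $\beta$-Lipschitz, with $\beta$ independent of $n$. Also $\E|x_\star|^4=O(n^2)$ and $\E|X_0|^2=O(n)$.
\end{enumerate}
\end{assumption}

Set $b_a=k_a/k_0$ and $b_\star=b_{a_\star}=|b_\star|e^{i\theta}$. Frequencies outside $\Omega$ are unobserved, so $\pi_\star$ need not concentrate at a point.

\subsection{Phase criterion and error bounds}

\begin{theorem}[Phase criterion]
\label{th:iff}
Under Assumption~\ref{as:main}, suppose $\eps_n(0)\to0$ and fix $T>0$. Then $\eps_n(t)\to0$ for every $t\in[0,T]$ if and only if $b_\star$ is real and positive on $\Omega$.
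\end{theorem}

The condition involves only the realized kernel. It does not depend on the prior or on the other kernels in the family.

\begin{theorem}[Equal phases]
\label{th:pos}
Under Assumption~\ref{as:main}, suppose $b_\star>0$. Let $M=[b_\star]+I-P$, $|x|_M^2=x\cdot Mx$, and $\kappa=\max(1,\max b_\star)/\min(1,\min b_\star)$. Suppose $\lambda\in\R$ satisfies
\begin{equation}
 (x-x')\cdot M\bigl(s(x)-s(x')\bigr)\le\lambda|x-x'|_M^2\quad\text{for all }n,x,x'.
 \label{eq:lambda}
\end{equation}
Then, for each fixed $t$,
\[
 \eps_n(t)^2\le\kappa\,e^{2\lambda t}\eps_n(0)^2+o(1).
\]
\end{theorem}

Condition (\ref{eq:lambda}) always holds with $\lambda=\beta\sqrt\kappa$. For a Gaussian prior with any mean and a circulant covariance at most $\rho^2I$, it holds with $\lambda=-\rho^{-2}$, because $M$ commutes with the covariance. In that case every admissible initialization is forgotten at an exponential rate independent of the kernel error.

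For the converse, define
\[
 \Pi=\int|b_\star|(1-\cos\theta),\qquad
 \eps_{\rm pt}^2=\frac1n\E\bigl|[b_\star-1]x_\star\bigr|^2 .
\]
The phase defect $\Pi$ vanishes exactly when $b_\star>0$. The quantity $\eps_{\rm pt}=O(1)$ is the passband error from inverting noiseless data with the mean kernel. Write $u_\pm=\max(\pm u,0)$.

\begin{theorem}[Unequal phases]
\label{th:neg}
Under Assumption~\ref{as:main}, there is a constant $C$ such that, for each fixed $T>0$,
\begin{align}
 \beta\,\bar\eps_n(T)\bigl(\bar\eps_n(T)+2\eps_{\rm pt}\bigr)&\ge2\Pi-C/T-o(1),
 \label{eq:floor1}\\
 \bar\eps_n(T)^2&\ge\frac1n\sum_{\omega\in\Omega}(\cos\theta(\omega))_-^2\,\E|x_{\star,\omega}|^2-o(1).
 \label{eq:floor2}
\end{align}
\end{theorem}

Bound (\ref{eq:floor1}) applies to arbitrarily small phase errors. Bound (\ref{eq:floor2}) applies on arbitrarily short time intervals, even if $X_0=x_\star$. In both cases the fitted residual $y-A(\hat a)X_t$ stays of the order of the noise in time-averaged mean square (Lemma~\ref{lem:mom}).

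\paragraph{Residual inequality.}
The three theorems rest on an identity and a lower bound. By (\ref{eq:w}), $A(a)x-y=U(a-\hat a)-\sigma^2w$ for every $a$ and $x$. Hence
\begin{equation}
 (A(a)x-y)\cdot w=(a-\hat a)\cdot\hat a-|\xi|^2\le\tfrac14|a|^2-|\xi|^2 .
 \label{eq:fejer}
\end{equation}
With $a=0$, this says that the stopped data drift always moves toward the reconstruction given by the mean kernel. If $b_\star>0$, then $A_\star=A_0M$. Taking $a=a_\star$ shows that the drift also moves toward the correct reconstruction in the norm $|\cdot|_M$, up to a bounded term.

The dissipation $|\xi|^2$ competes with the injected Brownian noise, and both are of order $n$. We therefore need a lower bound with the right leading constant. Call $\bar X$ a \emph{posterior copy} if $(\bar X,y)$ has the law of $(x_\star,y)$.

\begin{proposition}[Residual inequality]
\label{pr:key}
Under Assumption~\ref{as:main}, let $\zeta$ be an independent uniform time in $[0,T]$, put $X=X_\zeta$, and let $\bar X$ be any posterior copy. Then $\hat a(X)$ is tight, $\max_\Omega(\re b_{\hat a(X)})_-\to0$ in probability, and $\E\,\Delta(X,\bar X)_+\to0$, where
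\[
 \Delta(X,\bar X)=2\int|b_\star|+\frac1nX\cdot[b_\star]s(\bar X)-\frac1n|\xi(X)|^2 .
\]
\end{proposition}

Appendix~\ref{app:key} proves the proposition, and Appendix~\ref{app:main} deduces the theorems.

\begin{remark}[Interpretation]
If $K_j=[l_j/k_0]$ is symmetric, It\^o's formula gives
\[
 d\bigl(\tfrac12X_t\cdot K_jX_t\bigr)
 =\bigl[\hat a_j+K_jX_t\cdot s(X_t)+\tr K_j\bigr]dt+\sqrt2\,K_jX_t\cdot dB_t .
\]
The stiff data drift contributes only $\hat a_j$. The other two drift terms form a Stein estimating function with mean zero under $p_0$, of the kind used in blind source separation \citep{cardoso}. This is how the stopped sampler can calibrate the kernel. For nonsymmetric $K_j$, the field $K_jx$ is not a gradient. Informally, the residual then rotates rapidly and produces an extra drift, like the area correction of \citet{friz}. The proofs do not use this interpretation.
\end{remark}

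\subsection{Gaussian data step at a fixed noise level}

Smooth kernels have frequencies on both sides of the noise floor. The next result allows this for the Gaussian prior that appears in the data steps of PnP-DM and DAPS. It does not use Assumption~\ref{as:main}.

\begin{theorem}[Fixed noise level]
\label{th:fixed}
In (\ref{eq:model}), let $p_0=\N(v,\rho^2I)$, let $\E|X_0|^2<\infty$, and let $A_0,L_1,\dots,L_r$ be any real circulant matrices. Suppose $|k_0|\le1$ and $k_{a_\star}=k_0b$, with $b$ real and $|b-1|\le1/4$ at every frequency. Put $g=\rho^2|k_0|^2/\sigma^2$. Then, for all $n$, $t\ge0$, and $\sigma>0$,
\[
 \eps_n(t)^2\le C_0e^{-2t/(3\rho^2)}\eps_n(0)^2
 +\frac{C_0\rho^2}n\sum_\omega\frac{(b-1)^2g}{(1+g)^2}+\frac{C_1}{\sqrt n}.
\]
Here $C_0$ is absolute, and $C_1$ depends only on $r$, $|a_\star|$, $\rho$, $\sigma$, and an upper bound for $|v|^2/n$.
\end{theorem}

The weight $g/(1+g)^2$ is small at both high and low signal-to-noise ratio. The known-kernel posterior has variance $\rho^2n^{-1}\sum_\omega(1+gb^2)^{-1}$ per pixel, so the middle term is at most an absolute constant times $\max(b-1)^2$ times that variance. The point-likelihood posterior instead has squared error at least $n^{-1}\sum_\omega(b-1)^2|v_\omega|^2g^2/(1+g)^2$, as follows by comparing expected posterior means. Appendix~\ref{app:fixed} proves the theorem.

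\section{Examples}
\label{sec:ex}

\paragraph{Uncertain width.}
A centered Gaussian kernel and its width derivatives are even, and the derivatives sum to zero. In the linearized width model, $b_a$ is therefore real and $b_a(0)=1$. Theorem~\ref{th:pos} applies on any connected passband containing zero on which Assumption~\ref{as:main} holds.

\paragraph{Uncertain displacement.}
Take one-dimensional signals, the full passband, $k_0=1$, and $r=1$. Let $p_0=\N(v,\rho^2I)$ with $|v_\omega|=1$, so that $\beta=\rho^{-2}$.

The mode $l_1=i\sin\omega$ models a small shift. Here $\re b_\star=1$, so the half-plane condition holds for every $a_\star$. We have $2\Pi=a_\star^2/2+O(a_\star^4)$ and $\eps_{\rm pt}^2\to(1+\rho^2)a_\star^2/2$. For small $a_\star\ne0$, (\ref{eq:floor1}) gives
\[
 \liminf_{T\to\infty}\liminf_{n\to\infty}\frac{\bar\eps_n(T)}{\eps_{\rm pt}}
 \ge\sqrt{1+\frac{\rho^2}{1+\rho^2}}-1-O(a_\star^2).
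\]
A fixed fraction of the uncorrected error remains, however small the shift is.

The mode $l_1=e^{-i\omega}-1$ with $a_\star=1$ gives a shift by one pixel. Then (\ref{eq:floor2}) gives $\bar\eps_n(T)^2\ge(1+\rho^2)/4-o(1)$ for every $\rho>0$. Ignoring the measurement and returning $v$ has squared error $\rho^2$, which is smaller when $\rho^2<1/3$.

Both kernel families are identifiable under this prior, and the UAL posterior itself recovers the image.

\begin{proposition}[Exact UAL posterior]
\label{pr:exact}
In either displacement family, draw $a_\star\sim\N(0,1)$ and let $X'$ be a draw from the UAL posterior. Then $|X'-x_\star|^2/n\to0$ in probability as $n\to\infty$ and $\sigma\to0$.
\end{proposition}

\paragraph{Relation to the reported controls.}
The two controls of \citet{sg} differ in both the blur and the sampler, and Fast Diffusion EM is not a Langevin method. Our theorems do not derive their PSNR values. They show that the blur alone can produce such a contrast within one sampler. Running PnP-DM with stopped derivatives on motion blur would test this explanation directly.

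\section{Conclusion and limitations}

Under Assumption~\ref{as:main}, Langevin sampling with UAL can omit the covariance derivative exactly when the kernel error changes Fourier magnitudes alone. When the phase changes, a longer run does not remove the error. The analysis concerns continuous time, circular convolution, a correctly specified prior, and a true kernel in an affine family of fixed rank. It does not cover discretization or the outer annealing loop of a diffusion sampler. The lower bounds are asymptotic, and the fixed-noise bound needs a Gaussian prior and a moderate magnitude error. We have run no numerical experiments.

\begin{thebibliography}{99}\small
\bibitem[Beck and Eldar(2010)]{beck} A. Beck and Y. C. Eldar. Structured total maximum likelihood: An alternative to structured total least squares. \emph{SIAM J. Matrix Anal. Appl.}, 2010.
\bibitem[Burns and Fridovich-Keil(2026)]{burns} B. A. Burns and S. Fridovich-Keil. When, why, and how do diffusion posterior samplers fail? A finite-sample lens. arXiv:2605.30330, 2026.
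\bibitem[Cardoso and Laheld(1996)]{cardoso} J.-F. Cardoso and B. H. Laheld. Equivariant adaptive source separation. \emph{IEEE Trans. Signal Process.}, 1996.
\bibitem[Elfving and Hansen(2018)]{elfving} T. Elfving and P. C. Hansen. Unmatched projector/backprojector pairs: Perturbation and convergence analysis. \emph{SIAM J. Sci. Comput.}, 2018.
\bibitem[Friz et~al.(2015)]{friz} P. Friz, P. Gassiat, and T. Lyons. Physical Brownian motion in a magnetic field as a rough path. \emph{Trans. Amer. Math. Soc.}, 2015.
\bibitem[Galatsanos et~al.(2000)]{gal} N. P. Galatsanos, V. Z. Mesarovi\'c, R. Molina, and A. K. Katsaggelos. Hierarchical Bayesian image restoration from partially known blurs. \emph{IEEE Trans. Image Process.}, 2000.
\bibitem[Hartmann et~al.(2025)]{hartmann} C. Hartmann, L. Neureither, and U. Sharma. Affine constraints in non-reversible diffusions with degenerate noise. arXiv:2505.00243, 2025.
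\bibitem[Katzenberger(1991)]{katz} G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Ann. Probab.}, 1991.
\bibitem[Kumar et~al.(2013)]{kumar} S. Kumar, V. K. Goyal, and S. E. Sarma. Efficient parametric signal estimation from samples with location errors. \emph{IEEE Trans. Signal Process.}, 2013.
\bibitem[Laroche et~al.(2024)]{laroche} C. Laroche, A. Almansa, and E. Coupet\'e. Fast Diffusion EM: A diffusion model for blind inverse problems with application to deconvolution. \emph{WACV}, 2024.
\bibitem[Ljung(1977)]{ljung} L. Ljung. On positive real transfer functions and the convergence of some recursive schemes. \emph{IEEE Trans. Automat. Control}, 1977.
\bibitem[Meng(2026)]{meng} X. Meng. Posterior information dynamics of diffusion models for linear inverse problems. arXiv:2608.21709, 2026.
\bibitem[Porteous et~al.(2026)]{porteous} W. Porteous, A. Parulekar, S. Motsch, S. Shakkottai, and M. G. Delgadino. Diffusion-based posterior sampling: A Feynman--Kac analysis of bias and stability. arXiv:2605.06538, 2026.
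\bibitem[Renaud et~al.(2024)]{renaud} M. Renaud, J. Liu, V. de Bortoli, A. Almansa, and U. S. Kamilov. Plug-and-play posterior sampling under mismatched measurement and prior models. \emph{ICLR}, 2024.
\bibitem[Shangguan and Goyal(2026)]{sg} W. Shangguan and V. K. Goyal. Diffusion posterior sampling with uncertain forward models. arXiv:2610.29102, 2026.
\bibitem[Sharma and Zhang(2021)]{sharma} U. Sharma and W. Zhang. Non-reversible sampling schemes on submanifolds. \emph{SIAM J. Numer. Anal.}, 2021.
\bibitem[van der Vaart and Wellner(1996)]{vw} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Wedderburn(1974)]{wed} R. W. M. Wedderburn. Quasi-likelihood functions, generalized linear models, and the Gauss--Newton method. \emph{Biometrika}, 1974.
\bibitem[Wiesel et~al.(2008)]{wiesel} A. Wiesel, Y. C. Eldar, and A. Yeredor. Linear regression with Gaussian model uncertainty: Algorithms and bounds. \emph{IEEE Trans. Signal Process.}, 2008.
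\bibitem[Wu et~al.(2024)]{wu} Z. Wu, Y. Sun, Y. Chen, B. Zhang, Y. Yue, and K. L. Bouman. Principled probabilistic imaging using diffusion models as plug-and-play priors. \emph{NeurIPS}, 2024.
\bibitem[Zeng and Gullberg(2000)]{zeng} G. L. Zeng and G. T. Gullberg. Unmatched projector/backprojector pairs in an iterative reconstruction algorithm. \emph{IEEE Trans. Med. Imaging}, 2000.
\bibitem[Zhang et~al.(2025)]{zhang} B. Zhang, W. Chu, J. Berner, C. Meng, A. Anandkumar, and Y. Song. Improving diffusion inverse problem solving with decoupled noise annealing. \emph{CVPR}, 2025.
\end{thebibliography}

\appendix

\section{Residual inequality: estimates and proof}
\label{app:key}

Assumption~\ref{as:main} holds in this appendix. Constants $c,C>0$ do not depend on $n$. For vectors, $O_P$ and $o_P$ refer to the Euclidean norm. A nonzero trigonometric polynomial vanishes only on a null set. Hence $b_a\ne0$ almost everywhere for every $a$, and $k_0,l_1,\dots,l_r$ are linearly independent in $L^2(\Omega)$.

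\subsection{Prior and moment estimates}

The first lemma collects standard consequences of a Lipschitz score.

\begin{lemma}[Score identities]
\label{lem:prior}
Let $x\sim p_0$, let $s=s(x)$, and let $Q$ be a deterministic matrix.
\begin{enumerate}
\item[(i)] $\E ss^\T\preceq\beta I$, and $\E|s_\omega|^4\le C$ for every $\omega$.
\item[(ii)] $\E[Qx\cdot s]=-\tr Q$ and $\operatorname{Var}(Qx\cdot s)\le Cn\|Q\|^2$.
\item[(iii)] $\E|Qs|^2\le\beta^2\E|Qx|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integrating $p_0(x+u)\ge p_0(x)\exp(u\cdot s(x)-\beta|u|^2/2)$ gives $\E e^{u\cdot s}\le e^{\beta|u|^2/2}$. This implies (i).

For a smooth compactly supported vector field $f$, integration by parts gives
\[
 \E(\operatorname{div}f+f\cdot s)=0,\qquad
 \E(\operatorname{div}f+f\cdot s)^2=\E\tr\bigl((\nabla f)^2\bigr)-\E\,f\cdot(\nabla s)f .
\]
Since $x$ and $s$ have fourth moments, smooth cutoffs extend both formulas to $f=Qx$. The last expression is then at most $\|Q\|^2(n+\beta\E|x|^2)$, which proves (ii).

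By (ii) and (i), $\|Q\|_F^2=-\E[Qx\cdot Qs]\le(\E|Qx|^2)^{1/2}\beta^{1/2}\|Q\|_F$. Thus $\E|Qs|^2\le\beta\|Q\|_F^2\le\beta^2\E|Qx|^2$.
\end{proof}

Suppose a symbol $f_a$ depends continuously on $a$ in the supremum norm. Applying (ii) on a finite net, and using $|x||s|=O_P(n)$ between net points, gives
\begin{equation}
 \frac1n[f_a]x\cdot s(x)=-\int f_a+o_P(1)\quad\text{uniformly for $a$ in compact sets.}
 \label{eq:stein}
\end{equation}
We may therefore substitute any tight random $a$, whatever its dependence on $x$.

\begin{lemma}[Moments]
\label{lem:mom}
For fixed $T$, we have $\sup_{t\le T}\E(|X_t|^2+|s(X_t)|^2)\le Cn$ and $\int_0^T\E|\xi(X_t)|^2dt\le Cn$.
\end{lemma}

\begin{proof}
The drift in (\ref{eq:sde}) is locally Lipschitz and has linear growth, since $|w|\le|y-A_0x|/\sigma^2$. The solution therefore exists globally and has second moments. Lemma~\ref{lem:prior} gives $|s(0)|\le\E|s(x_\star)|+\beta\E|x_\star|\le C\sqrt n$.

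Let $z=[1/k_0]y$, so that $A_0z=y$ and $\E|z|^2\le Cn$. It\^o's formula and (\ref{eq:fejer}) with $a=0$ give
\[
 \frac{d}{dt}\frac12\E|X_t-z|^2
 \le-\E|\xi|^2+n+\E(X_t-z)\cdot s(X_t)
 \le-\E|\xi|^2+Cn+C\,\E|X_t-z|^2 .
\]
Gronwall's inequality gives the first claim, and integration gives the second.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:key}}

We examine a time window of length $\tau\sigma^2$, with $\tau$ fixed. Put
\[
 X^u=X_{\zeta+\sigma^2u},\qquad \hat a^u=\hat a(X^u),\qquad \xi^u=\xi(X^u),\qquad D^u=(X^u-X^0)/\sigma .
\]
Let $\mathcal G$ be generated by $(x_\star,y,X^0)$. For a standard Brownian motion $W$ independent of $\mathcal G$,
\begin{equation}
 dD^u=\bigl[A_0^\T\xi^u+\sigma s(X^u)\bigr]du+\sqrt2\,dW^u .
 \label{eq:D}
\end{equation}
Lemma~\ref{lem:mom} on $[0,T+1]$ gives $\E(|X^u|^2+|s(X^u)|^2+|\xi^u|^2)\le Cn$ whenever $\sigma^2u\le1$, with $C$ independent of $u$. In particular, $\sup_{u\le\tau}|D^u|=O_P(\sqrt n)$.

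The laws of $(X^0,y)$ and $(X^\tau,y)$ differ by at most $\tau\sigma^2/T$ in total variation. Bounds in probability for functions of $(X^\tau,y)$ thus transfer to $(X^0,y)$.

\paragraph{Step 1: the fitted coefficients are tight.}
Let $Q$ project onto the orthogonal complement of $y,A_0X^0,L_1X^0,\dots,L_rX^0$. This projector is $\mathcal G$-measurable and has corank at most $r+2$. By (\ref{eq:w}),
\[
 Q\xi^\tau=-QA(\hat a^\tau)D^\tau .
\]
Write $L_0=A_0$. Given $\mathcal G$, each quantity $(n\tau)^{-1}QL_iW^\tau\cdot QL_jW^\tau$ has mean $n^{-1}\tr(L_i^\T L_j)+O(1/n)$ and variance $O(1/n)$. The matrix of means has a positive definite limit. Hence, with probability tending to one,
\[
 |QA(a)W^\tau|\ge c\sqrt{\tau n}\,(1+|a|)\quad\text{for all }a,
\]
where $c$ does not depend on $\tau$.

Also $\|A(a)\|\le C(1+|a|)$, and (\ref{eq:D}) gives $\E|D^\tau-\sqrt2W^\tau|^2\le C\tau^2n$. By Markov's inequality,
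\[
 |\xi^\tau|\ge c\sqrt{\tau n}\,(1+|\hat a^\tau|)
\]
with probability at least $1-C\tau-o(1)$. Since $\E|\xi^\tau|^2\le Cn$, transfer to $u=0$ gives
\[
 \limsup_n\mathbb P(|\hat a^0|>K)\le C\tau+\frac{C}{\tau K^2}.
\]
Taking $\tau=1/K$ proves tightness.

\paragraph{Step 2: the coefficients move by $O_P(\sigma)$ in a window.}
Fix any $\tau>0$. Put $A=A(\hat a^0)$, $\delta^u=(\hat a^u-\hat a^0)/\sigma$, and $v^u=L(\delta^u)X^u$. By (\ref{eq:w}),
\begin{equation}
 \xi^u+v^u=\xi^0-AD^u .
 \label{eq:q}
\end{equation}
For $\delta\in\R^r$, let $F_\delta=L(\delta)A_\star$. Then $\|F_\delta\|_F^2\ge cn|\delta|^2$ for large $n$. Apply Lemma~\ref{lem:prior}(ii) to the $r^2$ coefficients of the quadratic form $\delta\mapsto F_\delta x_\star\cdot F_\delta s(x_\star)$. With probability tending to one,
\[
 -F_\delta x_\star\cdot F_\delta s(x_\star)\ge cn|\delta|^2\quad\text{for all }\delta .
\]
By Cauchy--Schwarz, $\sqrt n|\delta|\le O_P(1)|F_\delta x_\star|$ uniformly in $\delta$.

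Next, $AX^u=A_\star x_\star+e-\sigma\xi^0+\sigma AD^u$. Convolutions commute, so
\[
 F_\delta x_\star=AL(\delta)X^u+O_P(\sigma\sqrt n)|\delta|
\]
uniformly in $\delta$ and $u\le\tau$. We have $\|A\|=O_P(1)$ by Step 1, and the last term can be absorbed because $\sigma\to0$. Thus $\sqrt n|\delta|\le O_P(1)|L(\delta)X^u|$ uniformly, with probability tending to one. Taking $\delta=\delta^u$ and using (\ref{eq:q}) gives $|\delta^u|\le O_P(1)(1+|\xi^u|/\sqrt n)$. Therefore
\begin{equation}
 |\delta^\tau|+\int_0^\tau|\delta^u|^2du=O_P(1).
 \label{eq:slow}
\end{equation}

\paragraph{Step 3: the fit cannot cancel the injected noise.}
Let $H=AA_0^\T$ and $q^u=\xi^u+v^u$. By (\ref{eq:D}) and (\ref{eq:q}),
\[
 dq^u=\bigl[-Hq^u+Hv^u-\sigma As(X^u)\bigr]du-\sqrt2A\,dW^u .
\]
Variation of constants gives
\begin{equation}
 \xi^\tau=-G+e^{-\tau H}\xi^0-v^\tau+\int_0^\tau e^{-(\tau-u)H}\bigl[Hv^u-\sigma As(X^u)\bigr]du,
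 \label{eq:voc}
\end{equation}
where $G=\sqrt2\int_0^\tau e^{-(\tau-u)H}A\,dW^u$. Given $\mathcal G$, the vector $G$ is centered Gaussian with covariance $[\vartheta_\tau(\hat a^0)]$, where
\[
 \vartheta_\tau(a)=2|k_0b_a|^2\int_0^\tau e^{-2u|k_0|^2\re b_a}\,du .
\]
All these matrices have norm $O_P(1)$, whatever the sign of $\re b_{\hat a^0}$. Hence $|G|^2/n=\int\vartheta_\tau(\hat a^0)+o_P(1)$. Also $\E[(G\cdot f)^2\mid\mathcal G]\le O_P(1)|f|^2$ for every $\mathcal G$-measurable vector $f$, with a common $O_P(1)$ factor.

Take the inner product of (\ref{eq:voc}) with $G$. The term containing $\xi^0$ is $O_P(\sqrt n)$, and the score term is $O_P(\sigma n)$. For the terms containing $v$, write
\[
 v^u=\sum_j\delta_j^uL_jX^0+\sigma L(\delta^u)D^u .
\]
The second part contributes $O_P(\sigma n)$ by (\ref{eq:slow}). For the first part, the conditional variance bound gives
\[
 (G\cdot L_jX^0)^2+\int_0^\tau\bigl(G\cdot e^{-(\tau-u)H}HL_jX^0\bigr)^2du=O_P(n).
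\]
By (\ref{eq:slow}) and Cauchy--Schwarz in $u$, this part contributes $O_P(\sqrt n)$.

It follows that $G\cdot\xi^\tau=-|G|^2+o_P(n)$, and so
\[
 |\xi^\tau|^2\ge-2G\cdot\xi^\tau-|G|^2=|G|^2+o_P(n).
\]
Since $\hat a^\tau-\hat a^0=O_P(\sigma)$, we may replace $\vartheta_\tau(\hat a^0)$ by $\vartheta_\tau(\hat a^\tau)$. Transferring the resulting bound to $u=0$ gives, for every fixed $\tau$,
\begin{equation}
 \frac1n|\xi(X)|^2\ge\int\vartheta_\tau(\hat a(X))-o_P(1).
 \label{eq:window}
\end{equation}

\paragraph{Step 4: the score term.}
Write $b=b_{\hat a(X)}$ and $Y_n=n^{-1}X\cdot[b_\star]s(\bar X)=n^{-1}[\overline{b_\star}]X\cdot s(\bar X)$. Since $y-A_\star\bar X$ has the law of $e$,
\begin{equation}
 [b]X-[b_\star]\bar X=[1/k_0]\bigl(y-A_\star\bar X-\sigma\xi\bigr)=O_P(\sigma\sqrt n).
 \label{eq:fit}
\end{equation}
For $\eta>0$, let $\chi_\eta(a)=\eta/(|b_a|^2+\eta)$ and split
\[
 \overline{b_\star}=\frac{\overline{b_\star}\;\overline b}{|b|^2+\eta}\,b+\overline{b_\star}\,\chi_\eta(\hat a).
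\]
Apply (\ref{eq:fit}) and (\ref{eq:stein}) to the first part, and H\"older's inequality in Fourier coordinates to the second. This gives
\begin{equation}
 \left|Y_n+\int\frac{|b_\star|^2\re b}{|b|^2+\eta}\right|
 \le Z_n\Bigl(\int\chi_\eta(\hat a)^4\Bigr)^{1/4}+o_P(1),
 \label{eq:Y}
\end{equation}
where
\[
 Z_n=C\frac{|X|}{\sqrt n}\Bigl(\frac1n\sum_\omega|s(\bar X)_\omega|^4\Bigr)^{1/4}.
\]
By Lemmas~\ref{lem:prior} and~\ref{lem:mom}, $Z_n$ is bounded in $L^{4/3}$. Also $|Y_n|\le Z_n$.

\paragraph{Step 5: passage to the limit.}
Every subsequence has a further subsequence along which $(\hat a,|\xi|^2/n,Y_n,Z_n)$ converges in law to a finite vector $(\alpha,\Xi,Y,Z)$. Almost surely, the limits of (\ref{eq:window}) and (\ref{eq:Y}) hold for all integer $\tau$ and rational $\eta$.

As $\tau\to\infty$, $\vartheta_\tau(\alpha)$ increases to $1/\re(1/b_\alpha)$ where $\re b_\alpha>0$. It increases to infinity where $\re b_\alpha\le0$ and $b_\alpha\ne0$. Since $\Xi<\infty$, we obtain
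\[
 \re b_\alpha>0\ \text{ almost everywhere},\qquad \Xi\ge\int\frac1{\re(1/b_\alpha)} .
\]
By continuity, $\re b_\alpha\ge0$ on all of $\Omega$. This proves $\max_\Omega(\re b_{\hat a})_-\to0$ in probability.

Letting $\eta\downarrow0$ in the limit of (\ref{eq:Y}) gives $Y=-\int|b_\star|^2\re(1/b_\alpha)$. The arithmetic--geometric mean inequality now yields
\[
 \Xi-Y\ge\int\Bigl[\frac1{\re(1/b_\alpha)}+|b_\star|^2\re(1/b_\alpha)\Bigr]\ge2\int|b_\star| .
\]
Thus $\Delta_+\to0$ in probability. Since $\Delta_+\le C+Z_n$ is uniformly integrable, $\E\Delta_+\to0$. \qed

\section{Phase criterion and error bounds: proofs}
\label{app:main}

Couplings are taken conditionally on $y$, on an enlarged probability space if needed. Thus $n\eps_n(t)^2$ is the minimum of $\E|X_t-\bar X|^2$ over posterior copies.

\subsection{Equal phases}

\begin{proof}[Proof of Theorem~\ref{th:pos}]
Choose a posterior copy $\bar X_0$, optimally coupled to $X_0$ and chosen independently of $B$. Let
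\[
 d\bar X_t=\bigl[\sigma^{-2}A_\star^\T(y-A_\star\bar X_t)+s(\bar X_t)\bigr]dt+\sqrt2\,dB_t .
\]
This Langevin diffusion preserves $\pi_\star$, so every $\bar X_t$ is a posterior copy. Define
\[
 R_t=PX_t-[1/k_{a_\star}]y+(I-P)(X_t-\bar X_t).
\]
Then $\E|R_t-(X_t-\bar X_t)|^2=O(\sigma^2n)$ and $A_0MR_t=A_\star X_t-y$. Both data drifts lie in the range of $P$, so
\[
 dR_t=\bigl[A_0^\T w(X_t)+s(X_t)-s(\bar X_t)+Ps(\bar X_t)\bigr]dt+\sqrt2P\,dB_t .
\]
Apply It\^o's formula, (\ref{eq:fejer}) with $a=a_\star$, and (\ref{eq:lambda}). By Lemma~\ref{lem:mom}, exchanging $R_t$ and $X_t-\bar X_t$ in the terms that do not contain $w$ costs $O(\sigma n)$, uniformly on bounded time intervals. Hence
\[
 \frac d{dt}\frac12\E|R_t|_M^2
 \le\lambda\E|R_t|_M^2-\E|\xi|^2+\tr[b_\star]+\E(X_t-\bar X_t)\cdot[b_\star]s(\bar X_t)+o(n).
\]
Lemma~\ref{lem:prior}(ii) gives $-\E\bar X_t\cdot[b_\star]s(\bar X_t)=\tr[b_\star]$. Because $b_\star=|b_\star|$, the right side equals
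\[
 \lambda\E|R_t|_M^2+n\,\E\Delta(X_t,\bar X_t)+o(n).
\]
Proposition~\ref{pr:key} with $\bar X=\bar X_\zeta$ gives $\int_0^T\E\Delta(X_t,\bar X_t)_+dt\to0$. By Gronwall's inequality,
\[
 \E|R_t|_M^2\le e^{2\lambda t}\E|R_0|_M^2+o(n).
\]
The condition number of $M$ is at most $\kappa$, which proves the claim.
\end{proof}

\subsection{Unequal phases}

\begin{proof}[Proof of Theorem~\ref{th:neg}]
Let $X=X_\zeta$ and abbreviate $\bar\eps=\bar\eps_n(T)$. By convexity of $W_2^2$, there is a posterior copy $\bar X$ such that $R=X-\bar X$ satisfies $\E|R|^2\le n\bar\eps^2$. Write $\bar s=s(\bar X)$.

Let $z=[1/k_0]y$ and $V(t)=\E|PX_t-z|^2/(2n)$. It\^o's formula and (\ref{eq:fejer}) with $a=0$ give
\[
 \frac{V(T)-V(0)}T\le\frac1n\E\bigl[-|\xi|^2+\tr P+(PX-z)\cdot\bar s+(PX-z)\cdot(s(X)-\bar s)\bigr].
\]
We have $PX-z=PR-[b_\star-1]\bar X$, up to an error of size $O(\sigma\sqrt n)$ in $L^2$. Proposition~\ref{pr:key}, Lemma~\ref{lem:prior}(ii), and the Lipschitz bound give
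\begin{align*}
 -\tfrac1n\E|\xi|^2&\le-2\textstyle\int|b_\star|+\int b_\star-\tfrac1n\E R\cdot[b_\star]\bar s+o(1),\\
 \tfrac1n\E\bigl[\tr P+(PX-z)\cdot\bar s\bigr]&=\textstyle\int b_\star+\tfrac1n\E R\cdot P\bar s+o(1),\\
 \tfrac1n\E(PX-z)\cdot(s(X)-\bar s)&\le\beta\bar\eps(\bar\eps+\eps_{\rm pt})+o(1).
\end{align*}
The integrals sum to $-2\Pi$. By Lemma~\ref{lem:prior}(iii), $n^{-1}\E R\cdot[1-b_\star]\bar s\le\beta\bar\eps\,\eps_{\rm pt}$. Therefore
\begin{equation}
 \frac{V(T)-V(0)}T\le-2\Pi+\beta\bar\eps(\bar\eps+2\eps_{\rm pt})+o(1).
 \label{eq:balance}
\end{equation}
Since $V(T)\ge0$ and $V(0)=O(1)$, this proves (\ref{eq:floor1}).

For (\ref{eq:floor2}), let $\tilde b=b_{\hat a}+\max_\Omega(\re b_{\hat a})_-$, so that $\re\tilde b\ge0$. Put $x'=[\tilde b/b_\star]X$. Proposition~\ref{pr:key} and (\ref{eq:fit}) give $x'-P\bar X=o_P(\sqrt n)$. At every $\omega\in\Omega$ with $x'_\omega\ne0$,
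\[
 \frac{|X_\omega-x'_\omega|}{|x'_\omega|}
 =\left|\frac{|b_\star|}{\tilde b}-e^{-i\theta}\right|
 \ge\re\frac{|b_\star|}{\tilde b}-\cos\theta\ge-\cos\theta .
\]
Thus $|PX-x'|\ge|[(\cos\theta)_-]x'|$, and hence
\[
 |R|\ge\bigl|[(\cos\theta)_-]\bar X\bigr|-o_P(\sqrt n).
\]
The variable $n^{-1}(|[(\cos\theta)_-]\bar X|^2-|R|^2)_+$ therefore tends to zero in probability. It is at most $|\bar X|^2/n$, which is bounded in $L^2$, so its mean also tends to zero. This proves (\ref{eq:floor2}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iff}]
Sufficiency is Theorem~\ref{th:pos} with $\lambda=\beta\sqrt\kappa$.

Conversely, suppose $\eps_n(t)\to0$ on $[0,T]$. The errors are uniformly bounded by Lemma~\ref{lem:mom}, so $\bar\eps_n(T)\to0$. The quantity $\sqrt{2V(t)}$ differs from $(\E|Px_\star-z|^2/n)^{1/2}$ by at most $\eps_n(t)$. Hence $V(T)-V(0)\to0$, and (\ref{eq:balance}) forces $\Pi=0$. Since $b_\star$ is continuous and nonzero, and $\Omega$ is the closure of its interior, $b_\star>0$ on $\Omega$.
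\end{proof}

\subsection{Exact UAL posterior in the examples}

\begin{proof}[Proof of Proposition~\ref{pr:exact}]
We have $y-v=a_\star L_1v+A_\star(x_\star-v)+e$ and $|L_1v|^2\ge cn$. The statistic $\tilde a=L_1v\cdot(y-v)/|L_1v|^2$ therefore satisfies $\tilde a-a_\star=O_P(n^{-1/2})$.

UAL is the exact marginal likelihood in this model, so $X'$ extends to a joint posterior draw $(a',X')$. The triple $(a',X',y)$ has the law of $(a_\star,x_\star,y)$. Thus $a'-\tilde a=O_P(n^{-1/2})$ and $y-A(a')X'=O_P(\sigma\sqrt n)$. It follows that
\[
 A_\star(X'-x_\star)=(a_\star-a')L_1X'+O_P(\sigma\sqrt n)=o_P(\sqrt n).
\]
In both families $\min|k_{a_\star}|>0$ almost surely, so $\|A_\star^{-1}\|=O_P(1)$.
\end{proof}

\section{Fixed-noise analysis}
\label{app:fixed}

We prove Theorem~\ref{th:fixed}. Divide signals by $\rho$, measurements by $\sigma$, and time by $\rho^2$. This reduces the problem to $\rho=\sigma=1$ and $g=|k_0|^2$, with $|k_0|$ bounded by the original ratio $\rho/\sigma$. An orthogonal circulant change of measurement coordinates makes $k_0\ge0$. Set $b=1$ where $k_0=0$, and write $k_\star=k_0b$. We work in Fourier coordinates and omit the index $\omega$. Here $c$ and $C$ are absolute constants.

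\subsection{Reference process}

Let $Z_t$ be the stationary solution, given $y$, of
\[
 dZ_t=\bigl[k_0(y-k_\star Z_t)-(Z_t-v)\bigr]dt+\sqrt2\,dB_t ,
\]
with $Z_0$ optimally coupled to $X_0$. Put $\nu=1+gb$, $\mu=1+gb^2$, and $\tilde y=y-k_\star v$, so that $\E|\tilde y|^2=\mu$. At each time there is a standard Gaussian $\eta$, independent of $y$, such that
\[
 Z=v+\frac{k_0\tilde y}\nu+\frac\eta{\sqrt\nu},\qquad
 u:=y-k_\star Z=\frac{\tilde y}\nu-\frac{k_\star\eta}{\sqrt\nu}.
\]
Direct calculation gives
\[
 \gamma:=\E\,\overline uZ=\frac{k_0(1-b)}{\nu^2},\qquad
 \E|Z|^2=|v|^2+1+k_0\gamma,\qquad
 \E|u|^2=b+\frac{1-b}{\nu^2}.
\]
Since $gb/\nu^2\le1/4$ and $|b-1|\le1/4$,
\begin{equation}
 |k_\star\gamma|\le\tfrac1{16},\qquad \E|Z|^2\ge\tfrac{11}{12},\qquad \E|u|^2\le\tfrac54 .
 \label{eq:moments}
\end{equation}

The posterior $\pi_\star$ has mean $v+k_\star\tilde y/\mu$ and variance $1/\mu$. Put $\Gamma=\sum_\omega(b-1)^2g/(1+g)^2$. Using $k_0\mu-k_\star\nu=k_0(1-b)$ and $\mu-\nu=gb(b-1)$, we obtain
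\begin{equation}
 \E W_2^2\bigl(\operatorname{Law}(Z\mid y),\pi_\star\bigr)
 \le\sum_\omega\Bigl[\frac{g(1-b)^2}{\nu^2\mu}+\bigl(\nu^{-1/2}-\mu^{-1/2}\bigr)^2\Bigr]\le C\,\Gamma .
 \label{eq:ref}
\end{equation}

\subsection{Comparison with the stopped sampler}

Let $k=k_{\hat a(X_t)}$, $l=k-k_\star$, and $R=X-Z$. Then $w=y-kX$, and
\[
 p:=u-w=k_\star R+lX=kR+lZ,\qquad \dot R=-k_0p-R .
\]
The definition $\hat a=U^\T w$ gives $\sum_\omega\re(\overline w\,lX)=(\hat a-a_\star)\cdot\hat a\ge-|a_\star|^2/4$. Substituting $k_\star R=p-lX$ yields
\begin{align}
 \frac d{dt}\frac12\sum_\omega b|R|^2
 &=\sum_\omega\bigl[-|p|^2-b|R|^2+\re(\overline{(u-w)}\,lX)\bigr]\notag\\
 &\le\frac{|a_\star|^2}4-\frac13\sum_\omega b|R|^2+\sum_\omega\Psi_\omega(l).
 \label{eq:diss}
\end{align}
Here we used $b-1/2\ge b/3$ and defined, with $k=k_\star+l$,
\[
 \Psi_\omega(l)=\max_{h\in\mathbb C}\Bigl\{-|kh+lZ|^2-\tfrac12|h|^2+\re\bigl(\overline u\,l(Z+h)\bigr)\Bigr\}.
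\]
Completing the square in $h$ gives
\begin{equation}
 \Psi_\omega(l)=\frac{|l|^2\bigl(\tfrac14|u|^2-\tfrac12|Z|^2+k_\star\re(\overline uZ)\bigr)
 +(k_\star^2+\tfrac12)\re(l\,\overline uZ)}{|k_\star+l|^2+\tfrac12}.
 \label{eq:Psi}
\end{equation}

\paragraph{Mean at a fixed kernel.}
Fix a deterministic $l$. Let $m=|\gamma|(k_\star^2+\frac12)$, so that $m\le C|b-1|\sqrt g/(1+g)\le C$. By (\ref{eq:moments}), the numerator of (\ref{eq:Psi}) has mean at most $-|l|^2/12+m|l|$. This is at most $3m^2$, and it is positive only if $|l|<12m$. In that case the denominator is at least $c(1+g)$. Hence
\begin{equation}
 \sum_\omega\sup_l\E\Psi_\omega(l)\le C\sum_\omega\frac{(b-1)^2g}{(1+g)^3}\le C\,\Gamma .
 \label{eq:mean}
\end{equation}

\paragraph{Uniformity over the fitted kernel.}
We use a standard consequence of symmetrization, Dudley's entropy bound, and the covering bound for VC-subgraph classes \citep[Lemma~2.3.6, Corollary~2.2.8, and Theorem~2.6.7]{vw}. If the variables $\eta_i$ are independent and centered, and $\mathcal F$ is a class of functions $i\mapsto f(i)\in[-K,K]$ with VC-subgraph dimension at most $d$, then
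\[
 \E\sup_{f\in\mathcal F}\Bigl|\sum_if(i)\eta_i\Bigr|\le C_dK\Bigl(\sum_i\E\eta_i^2\Bigr)^{1/2}.
\]

Set $l=k_a-k_\star$. Then (\ref{eq:Psi}) is a linear combination of $|u|^2$, $|Z|^2$, and the real and imaginary parts of $\overline uZ$. These variables are independent across conjugate pairs of frequencies, and their variances sum to at most $C(n+|v|^2)$.

Each coefficient is bounded by $C(1+\max k_\star)^3$. It has the form $p_\omega(a)/q_\omega(a)$, with polynomials of degree at most two and $q_\omega>0$. As functions of $(\omega,t)$, the expressions $tq_\omega(a)-p_\omega(a)$ lie in one vector space of dimension at most $(r+1)^2$. Their negativity sets are the subgraphs of the coefficients, so the VC-subgraph dimension is at most $(r+1)^2$. The displayed inequality and (\ref{eq:mean}) give
\[
 \E\sup_{a\in\R^r}\sum_\omega\Psi_\omega(k_a-k_\star)\le C\,\Gamma+C_1\sqrt n .
\]
This bound does not depend on time, because $Z$ is stationary given $y$.

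Taking expectations in (\ref{eq:diss}) and applying Gronwall's inequality gives, after enlarging the constants,
\[
 \E|X_t-Z_t|^2\le Ce^{-2t/3}\,\E|X_0-Z_0|^2+C\,\Gamma+C_1\sqrt n .
\]
The triangle inequality and (\ref{eq:ref}), applied at times $0$ and $t$, turn this into
\[
 n\eps_n(t)^2\le Ce^{-2t/3}\,n\eps_n(0)^2+C\,\Gamma+C_1\sqrt n .
\]
Restoring $\rho$ and $\sigma$ proves Theorem~\ref{th:fixed}. \qed

\end{document}
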